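# ROBUST GRAPH DICTIONARY LEARNING IN POLYNOMIAL TIME FOR SPARSE MIXTURES OF SMOOTHED ATOMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph dictionary learning represents unaligned graphs as convex combinations of a few atoms. Liu et al. (2023) proposed a robust formulation for noisy graphs, but it has remained unknown whether any efficient algorithm recovers the atoms. We give a polynomial-time algorithm for graphs with a common number of nodes $n$ and codes of bounded sparsity. The atoms are *smoothed*: they are arbitrary graphs subject to an independent edge perturbation of any fixed positive variance. Each observation may carry bounded, centered, independent noise of unknown distribution, followed by an adversarial perturbation of small constant size $\epsilon$. For sparse Dirichlet codes, and more generally for random supports with fully supported weights, $O(M\log M)$ graphs suffice to learn $M\le n^{O(1)}$ atoms. The algorithm finds every node correspondence exactly and recovers all atoms and codes to error $O(\epsilon)$. Its main tool is a semidefinite lift of the Gromov–Wasserstein discrepancy that compares one graph with a mixture of several others.

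## 1 INTRODUCTION

Dictionary learning (DL) for vectors has a well-developed recovery theory. Under suitable assumptions on the atoms and codes, polynomial-time algorithms find the dictionary that generated the data (Arora et al., 2012; 2014). These algorithms rely on all samples sharing a coordinate system.

Graphs have no shared coordinates, because each arrives with its own node order. Xu (2020) and Vincent-Cuaz et al. (2021) therefore measure reconstruction error by the Gromov–Wasserstein discrepancy (GWD). To learn from noisy graphs, Liu et al. (2023) replace GWD by its worst case over entrywise perturbations of size $\epsilon$. They prove convergence to a stationary point for the transport subproblem and report good clustering results. This leaves open the question behind the method: *can the atoms be recovered efficiently from noisy, unaligned graphs?*

There are three obstacles. First, the problem contains graph matching. Published polynomial-time guarantees for dense random graphs assume homogeneous edge probabilities or a block structure (Ding and Li, 2023; Chai and Rácz, 2024), or else vanishing noise (Ding et al., 2023). The robust algorithm of Li (2025) tolerates a vanishing fraction of corruptions. Second, pairwise matching can mislead. If one atom resembles a relabeled copy of another, a mixture of the two resembles the first atom under two different correspondences. Third, when the noise level is unknown, a large discrepancy may reflect either noise or a wrong reconstruction.

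**Contributions.** We answer the question for smoothed atoms, codes of bounded sparsity, and graphs of equal size (Definition 1).

- We introduce a lifted discrepancy, computed by a semidefinite program. Independent noise shifts its objective by an almost constant amount. Any solution whose cost is close to that amount has nearly the right code and node correspondence (Theorem 1). One linear program then makes the correspondence exact (Theorem 2).
- Under a connectivity condition on the codes, we align the whole dataset exactly in polynomial time (Theorem 3). This reduces graph DL to vector DL.
- If each atom also has enough nearly pure samples, we recover the atoms in one common node order, together with all codes, to error $O(\epsilon)$ (Theorem 4). Sparse Dirichlet codes meet both conditions with $O(M\log M)$ samples, which is the optimal order in $M$ (Corollary 2).

Two copies of one atom already give a new matching result. Correlated random graphs with arbitrary edge probabilities bounded away from 0 and 1 can be matched in polynomial time at any constant subsampling rate. This remains true if an adversary edits a small constant fraction of the pairs at every node (Corollary 1). The exponent in our running time is very large, so these results concern tractability and do not give a practical solver.

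Sec. 2 sets up the model. Sec. 3 studies the lifted discrepancy, and Sec. 4 gives the learning algorithm. Sec. 5 treats random codes, and Sec. 6 discusses related work. Proofs are in the appendix.

## 2 PRELIMINARY

### 2.1 GRAPH REPRESENTATION AND COMPARISON

**Notation.** A graph is a symmetric $n\times n$ matrix with entries in $[0,1]$, and its nodes have equal weights. We write $[n]=\{1,\dots,n\}$ and $\Delta^M$ for the probability simplex, with vertices $\mathbf e_m$. For matrices, set

$$\langle \mathbf U,\mathbf V\rangle=\frac1{n^2}\sum_{i,j}U_{ij}V_{ij},\qquad \|\mathbf U\|^2=\langle\mathbf U,\mathbf U\rangle,\qquad \|\mathbf U\|_{\rm row}^2=\max_i\frac1n\sum_jU_{ij}^2 .$$

Thus $\|\mathbf U\|\le\|\mathbf U\|_{\rm row}\le\max_{ij}|U_{ij}|$. The spectral norm is $\|\cdot\|_{\rm op}$. The letter $C$ denotes absolute constants.

**Gromov–Wasserstein discrepancy.** For two graphs,

$$\mathrm{GWD}^2(\mathbf B_0,\mathbf B_1)=\min_{\mathbf T}\ \mathbb E\big(B_0(i_0,j_0)-B_1(i_1,j_1)\big)^2,$$

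where $(i_0,i_1)$ and $(j_0,j_1)$ are independent draws from a transport plan $\mathbf T$, that is, a law on $[n]^2$ with uniform marginals (Mémoli, 2011).

### 2.2 DICTIONARY LEARNING

We use the linear model of Vincent-Cuaz et al. (2021) and Liu et al. (2023). Write $\mathbf A(\mathbf w)=\sum_m w_m\mathbf A_m$. Independence of the entries of a symmetric matrix always refers to the entries on and above the diagonal.

**Definition 1** *The observations are generated as follows.*

1. *The atoms $\mathbf A_1,\dots,\mathbf A_M$ are independent random graphs with independent entries. Every off-diagonal entry has variance at least $v>0$. The means $\mathbf W_m=\mathbb E\mathbf A_m$ are arbitrary.*
2. *The codes $\mathbf w^1,\dots,\mathbf w^K\in\Delta^M$ are fixed, and each has at most $s$ nonzero entries.*
3. *Given the atoms, $\mathbf Z_1,\dots,\mathbf Z_K$ are independent symmetric matrices with independent centered entries, such that $\mathbf A(\mathbf w^k)+\mathbf Z_k$ has entries in $[0,1]$.*
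4. *An adversary who sees all of the above chooses symmetric $\mathbf E_k$ with $\|\mathbf E_k\|_{\rm row}\le\epsilon$. The observed graph $\mathbf Y_k$ is $\mathbf A(\mathbf w^k)+\mathbf Z_k+\mathbf E_k$ with its nodes relabeled arbitrarily.*

We assume that $\mathbf Y_k$ has entries in $[0,1]$, since clipping only shrinks $\mathbf E_k$.

Item 1 holds with $v=\tau(1-\tau)$ if we take any $M$ unweighted graphs and flip each pair with probability $\tau$. Item 3 allows noise much stronger than this smoothing. For example, each observation may be an unweighted graph with edge probabilities $\mathbf A(\mathbf w^k)$. Item 4 contains the entrywise uncertainty set of Liu et al. (2023). It also allows $\epsilon^2n$ arbitrary edge insertions and deletions at every node.

**Standing assumptions.** The parameters $s,v,\epsilon$ are fixed, $M,K\le n^{O(1)}$, and

$$0<\epsilon\le c_0v^5/s^6,\qquad L=\lceil\epsilon^{-2}\rceil,\qquad r=\lceil C_0\epsilon^{-32}\rceil. \tag{1}$$

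Here $c_0$ is a small absolute constant and $C_0$ a large one. "With high probability" means with probability tending to one as $n\to\infty$.

## 3 LIFTED GROMOV–WASSERSTEIN DISCREPANCY

GWD is nonconvex because its two draws must be independent. We replace independence by convex constraints on $r$ draws, and we couple several graphs at once.

**Definition 2** *A* pseudo-plan *on $[n]^d$ is the law of an exchangeable sequence $z^1,\dots,z^r\in[n]^d$ such that, conditionally on any value of $z^1,\dots,z^t$ with $t\ge0$,*

1. *each coordinate of $z^{t+1}$ is uniform on $[n]$, if $t<r$;*
2. *the joint law of $(z^{t+1},z^{t+2})$ is a positive semidefinite matrix, if $t\le r-2$.*

*For graphs $\mathbf B_0,\dots,\mathbf B_J$, the* lifted discrepancy *is*

$$D(\mathbf B_0;\mathbf B_1,\dots,\mathbf B_J)=\min\ \mathbb E\,X(z^1,z^2)^2,\qquad X(z,z')=B_0(i_0,j_0)-\frac1J\sum_{a=1}^JB_a(i_a,j_a),$$

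*where $z=(i_0,\dots,i_J)$, $z'=(j_0,\dots,j_J)$, and the minimum is over pseudo-plans on $[n]^{J+1}$.*

This is a semidefinite program of size $n^{O(Jr)}$. Its value does not change when any input is relabeled. Independent draws from a transport plan are feasible, so $D\le\mathrm{GWD}^2$ when $J=1$.

### 3.1 PROPERTIES OF THE LIFTED DISCREPANCY

We will apply $D$ to observations and to averages of aligned observations. Call a tuple of graphs $(\mathbf B_0,\dots,\mathbf B_J)$ *admissible* if each $\mathbf B_a$ is a relabeling of

$$\mathbf A(\mathbf u^a)+\mathbf Z'_a+\mathbf E'_a,\qquad \mathbf u^a\in\Delta^M,\quad\|\mathbf E'_a\|_{\rm row}\le3\epsilon .$$

Here $\mathbf u^0$ is $s$-sparse, each $\mathbf Z'_a$ is zero or one of the $\mathbf Z_k$, no $\mathbf Z_k$ is used twice, and $\mathbf A(\mathbf u^a)+\mathbf Z'_a$ has entries in $[0,1]$. The *noise floor* and *code mismatch* of the tuple are

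$$b=\|\mathbf Z'_0\|^2+\frac1{J^2}\sum_{a=1}^J\|\mathbf Z'_a\|^2,\qquad \xi=\Big\|\mathbf u^0-\frac1J\sum_{a=1}^J\mathbf u^a\Big\|_1 .$$

For a pseudo-plan, let $d_a$ be the probability that nodes $i_0$ and $i_a$ do not truly correspond.

**Theorem 1** *Under Definition 1 and (1), with high probability every admissible tuple satisfies the following.*

1. *$b-24\epsilon\le D\le b+\xi^2+24\epsilon$.*
2. *If a pseudo-plan has cost at most $b+110\epsilon$, then*

$$\xi\le54s\sqrt{\epsilon/v},\qquad \frac1J\sum_{a=1}^Jd_a\le54s\sqrt{\epsilon/v^3}.$$

The means $\mathbf W_m$ may have many symmetries, and the relaxation may be loose on them. The theorem holds regardless, because a small residual must also cancel the random part of each atom used by $\mathbf B_0$. We show that even a pseudo-plan can do this only near the true correspondence.

### 3.2 NUMERICAL SCHEME

We round by taking one conditional gradient step from the first marginal of the solution.

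---
**Algorithm 1** Exact alignment

1. **Input:** graphs $\mathbf B_0,\dots,\mathbf B_J$.
2. Solve the program of Definition 2, and let $\mathbf T$ be the law of $z^1$.
3. Compute $c(z)=\mathbb E_{z'\sim\mathbf T}X(z,z')^2$ for every $z\in[n]^{J+1}$.
4. **Output:** a law on $[n]^{J+1}$ with uniform marginals that minimizes $\mathbb E\,c(z)$.
---

**Theorem 2** *Under Definition 1 and (1), the following holds with high probability. For every admissible tuple with $J\le2$ and $D\le b+110\epsilon$, Algorithm 1 outputs the uniform law on the $n$ tuples of truly corresponding nodes.*

**Corollary 1** *Fix $\tau\in(0,1/2]$ and $\rho\in(0,1]$. Draw a parent graph with independent edges whose unknown probabilities lie in $[\tau,1-\tau]$. Form two children by keeping each edge independently with probability $\rho$. There is $c=c(\tau,\rho)>0$ such that, with high probability, the children can be matched exactly in polynomial time after an adversary edits up to $cn$ pairs at every node of each child and relabels both.*

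## 4 ROBUST GRAPH DICTIONARY LEARNING

Theorem 2 gives a test for whether a computed correspondence is correct, provided the noise floor is known. Algorithm 2 estimates the noise floor from the data and accepts only correspondences that pass the test.

---
**Algorithm 2** Graph dictionary learning

1. **Input:** $\mathbf Y_1,\dots,\mathbf Y_K$, and the parameters $v,\epsilon$.
2. For each $k$, let $\hat\sigma_k^2$ be the minimum of $D(\mathbf Y_k;(\mathbf Y_l)_{l\in I})$ over $L$-element sets $I\subseteq[K]\setminus\{k\}$.
3. For all distinct $k,l,l'$ with $D(\mathbf Y_k;\mathbf Y_l,\mathbf Y_{l'})\le\hat\sigma_k^2+(\hat\sigma_l^2+\hat\sigma_{l'}^2)/4+65\epsilon$, link the three graphs by Algorithm 1.
4. For each $L$-element set $I$ within one connected component of the links from Line 3, align its graphs along the links and form their average $\bar{\mathbf Y}_I$. For each $k$ with $D(\mathbf Y_k;\bar{\mathbf Y}_I)\le\hat\sigma_k^2+65\epsilon$, link $\mathbf Y_k$ to that component by Algorithm 1.
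5. Relabel all graphs along the links into the node order of $\mathbf Y_1$.
6. Form $\bar{\mathbf Y}_I$ for all $L$-element sets $I$. Using $\|\cdot\|_{\rm row}$, call an average *extreme* if it is farther than $10\epsilon$ from the convex hull of the averages at distance more than $56\epsilon/\sqrt v$ from it. The distance to an empty set is infinite.
7. Take as atoms $\hat{\mathbf A}_m$ a maximal family of extreme averages with pairwise distances above $120\epsilon/\sqrt v$.
8. Let $\hat{\mathbf w}^k$ minimize $\max_m|\langle\hat{\mathbf A}_m,\mathbf Y_k-\hat{\mathbf A}(\mathbf u)\rangle|$ over the simplex.
---

**Estimating the noise.** Line 2 explains each graph by an average of other graphs. No such average can explain $\mathbf Z_k$, and a suitable one explains nearly everything else. The minimum residual therefore estimates $\|\mathbf Z_k\|^2$.

**Linking the graphs.** Call three distinct indices *balanced* if $\|\mathbf w^k-(\mathbf w^l+\mathbf w^{l'})/2\|_1\le2\epsilon$, and join the members of every balanced triple. We say that the codes are *linked* if the resulting graph on $[K]$ has a connected component $\mathcal C$ with the following property: every $\mathbf w^k$ is within $2\epsilon$ in $\ell_1$ of the mean of $L$ codes with distinct indices in $\mathcal C\setminus\{k\}$.

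**Theorem 3** *Assume Definition 1 and (1), and suppose that the codes are linked. Algorithm 2 runs in time $(nK)^{O(\epsilon^{-34})}$. With high probability, Line 5 recovers the true node correspondence among all $K$ graphs exactly.*

**Recovering the atoms.** Call sample $k$ *pure for atom $m$* if $\|\mathbf w^k-\mathbf e_m\|_1\le\epsilon$. The algorithm is not told which samples are pure, or how many atoms there are.

**Theorem 4** *In the setting of Theorem 3, suppose that every atom has at least $L$ pure samples. With high probability, Algorithm 2 returns exactly $M$ atoms. After renumbering them and applying one node relabeling common to all of them,*

$$\max_m\|\hat{\mathbf A}_m-\mathbf A_m\|_{\rm row}\le\frac{60\epsilon}{\sqrt v},\qquad \max_k\|\hat{\mathbf w}^k-\mathbf w^k\|_1\le\frac{Cs\epsilon}{v^{3/2}} .$$

The common relabeling is essential, since relabeling atoms separately changes their mixtures. Here it gives $\mathrm{GWD}(\hat{\mathbf A}(\mathbf w),\mathbf A(\mathbf w))\le60\epsilon/\sqrt v$ for every $\mathbf w\in\Delta^M$. An atom error of order $\epsilon$ is unavoidable in general: adding $\epsilon$ to all observed entries has the same effect as adding it to all atoms.

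## 5 RANDOM CODES

In this section the codes are independent and identically distributed, and Definition 1 holds conditionally on them. We keep the standing assumptions and let $\beta\in(0,1)$.

**Corollary 2** *Let $2\le s\le M$. Generate each code by choosing a uniformly random ordered list of $s$ distinct atoms and, independently, weights from a fixed law with support $\Delta^s$, such as a Dirichlet law. There is $C'$, depending only on this law and $\epsilon$, such that*

$$K\ge C'M\log(M/\beta)$$

*implies the conclusions of Theorems 3 and 4 with probability at least $1-\beta-o(1)$.*

For fixed $s$, order $M\log M$ samples are needed just to see every atom, by the coupon collector bound. The dictionary may be overcomplete, with $M$ much larger than $n^2$.

Alignment alone does not need pure samples.

**Corollary 3** *Fix $M=s$ and any code distribution with connected support. For all $K$ larger than a constant depending on this distribution, $\epsilon$ and $\beta$, the conclusion of Theorem 3 holds with probability at least $1-\beta-o(1)$.*

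## 6 RELATED WORK

**Dictionary learning.** Besides the methods in Sec. 1, recent transport-based approaches include Mazelet et al. (2026) and Liao and Nguyen (2026). We know of no published polynomial-time recovery theorem for noisy, unaligned mixtures of graphs. Lines 6 and 7 adapt the robust loner method of Arora et al. (2012). Explaining a sample by other samples follows Elhamifar and Vidal (2013).

**Random graph matching.** Ding and Li (2023) match Erdős–Rényi graphs of polynomial degree at any constant correlation, starting from a constant number of guessed seeds. Our Lemma 1 also uses a constant number of seeds. Chai and Rácz (2024) treat correlated block models. Ding et al. (2023) allow arbitrary edge probabilities, including sparse ones, at correlation $1-O(\log^{-2}n)$. For Gaussian matrices, Li (2025) tolerates corruption of a principal submatrix on $o(n/\log^{20}n)$ nodes. In the dense regime, Corollary 1 allows inhomogeneity, constant correlation and a constant corruption rate together.

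**Relaxations and complexity.** Chen et al. (2024) and Tran et al. (2025) study semidefinite and sum-of-squares relaxations of GWD. Definition 2 is a moment relaxation of this kind, with several marginals as in Beier et al. (2023). In the worst case, the transport version of edit distance is NP-hard (Breitung et al., 2026), and robust graph isomorphism has strong semidefinite integrality gaps (O'Donnell et al., 2014). Our assumption on the atoms follows smoothed analysis (Spielman and Teng, 2004), which Anastos et al. (2025) applied to exact graph isomorphism.

## 7 CONCLUSION

Sparse mixtures of smoothed atoms with linked codes can be aligned exactly in polynomial time, despite unknown random noise and small constant adversarial noise. For sparse Dirichlet codes, this yields the dictionary from an optimal order of samples. Graphs of unequal sizes, vanishing smoothing variance, growing sparsity and a practical running time remain open.

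## REFERENCES

M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. STOC, 2025.

S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization – provably. STOC, 2012.

S. Arora, R. Ge, A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. COLT, 2014.

A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab., 2016.

F. Beier, R. Beinert, G. Steidl. Multi-marginal Gromov–Wasserstein transport and barycentres. Inf. Inference, 2023.

J. Breitung, T. Gervens, M. Grohe. Graph similarity meets optimal transport. arXiv:2611.05048, 2026.

S. Chai, M. Rácz. Efficient graph matching for correlated stochastic block models. NeurIPS, 2024.

J. Chen, B. Nguyen, S. Koh, Y. Soh. Semidefinite relaxations of the Gromov–Wasserstein distance. NeurIPS, 2024.

F. Chung, R. Graham, R. Wilson. Quasi-random graphs. Combinatorica, 1989.

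J. Ding, Y. Fei, Y. Wang. Efficiently matching random inhomogeneous graphs via degree profiles. Preprint, 2023.

J. Ding, Z. Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. Preprint, 2023.

E. Elhamifar, R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. IEEE TPAMI, 2013.

Z. Li. Robust random graph matching in dense graphs via an approximate message passing type algorithm. arXiv:2412.16457; in part at COLT, 2025.

J. Liao, D. H. Nguyen. A dictionary learning framework for graphs via filters and optimal transport. arXiv:2609.05919, 2026.

W. Liu, J. Xie, C. Zhang, M. Yamada, N. Zheng, H. Qian. Robust graph dictionary learning. ICLR, 2023.

S. Mazelet, R. Flamary, B. Thirion. Learning fMRI dictionaries across individual geometries via optimal transport. arXiv:2605.20883, 2026.

F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. Found. Comput. Math., 2011.

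R. O'Donnell, J. Wright, C. Wu, Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. SODA, 2014.

D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.

H. Tran, B. Nguyen, Y. Soh. Sum-of-squares hierarchy for the Gromov–Wasserstein problem. Preprint, 2025.

R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

C. Vincent-Cuaz, T. Vayer, R. Flamary, M. Corneli, N. Courty. Online graph dictionary learning. ICML, 2021.

H. Xu. Gromov–Wasserstein factorization models for graph clustering. AAAI, 2020.

# Appendix

Sec. A contains the proofs. Sec. B treats running time and numerical precision.

## A OMITTED PROOFS

Throughout, $n$ is sufficiently large, and $z,z'$ denote two distinct members of the sequence in Definition 2. We use three elementary facts.

- **(F1)** Selecting some coordinates, with repetition allowed, maps pseudo-plans to pseudo-plans.
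- **(F2)** Conditionally on other members of the sequence, $(\mathbb E h(z))^2\le\mathbb E\,h(z)h(z')$ for every function $h$. This is Cauchy–Schwarz for the semidefinite form given by the joint law, applied to $h$ and $1$.
- **(F3)** Under the same conditioning, $|\mathbb E H(z,z')|\le\|\mathbf H\|_{\rm op}/n$ for every matrix $\mathbf H$. Indeed, the joint law is semidefinite with trace $\mathbb P(z=z')\le1/n$.

We also use a standard bound (Vershynin, 2018, Sec. 4.4). If an $m\times m$ matrix $\mathbf G$, symmetric or not, has independent centered entries in $[-1,1]$, then

$$\mathbb P\big(\|\mathbf G\|_{\rm op}>C(\sqrt m+t)\big)\le4e^{-t^2}.$$

Consequently,

$$\mathbb E\operatorname{tr}(\mathbf G\mathbf G^\top)^p\le m(Cm)^p\qquad(1\le p\le m). \tag{2}$$

The first lemma says that a pseudo-plan cannot correlate a random matrix with itself on mismatched nodes.

**Lemma 1** *Let $\mathbf N$ be symmetric with independent centered entries in $[-1,1]$. Fix $\delta\in(0,1)$ and suppose $r\ge C\delta^{-16}$. With probability $1-e^{-\Omega_\delta(n)}$, every pseudo-plan and all functions $f,g$ with values in $[-1,1]$ satisfy*

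$$\big|\mathbb E\,f(z)g(z')\,\mathbf 1\{i\ne\tilde i\}\,N_{ij}N_{\tilde i\tilde j}\big|\le\delta .$$

*Here $(i,\tilde i)$ are any two coordinates of $z$, and $(j,\tilde j)$ are the same coordinates of $z'$.*

**Proof:** (i) *Reduction to a spectral norm.* Put $F(z,z')=\mathbf 1\{i\ne\tilde i\}N_{ij}N_{\tilde i\tilde j}$, and let $\theta$ be the expectation to be bounded. We use the four-cycle argument from quasirandomness (Chung et al., 1989). Let $y,y'$ be two further members of the sequence. Conditioning on $z'$ and applying Jensen's inequality and (F2) gives

$$\theta^2\le\mathbb E\,f(z)f(y)F(z,z')F(y,z').$$

Doing the same conditionally on $(z,y)$ gives

$$\theta^4\le\mathbb E\,F(z,z')F(y,z')F(z,y')F(y,y').$$

The right side involves only the two selected coordinates, so by (F1) we discard the others.

Take an integer $q$ with $2q+2\le r$, and further members $y_t=(\alpha_t,\tilde\alpha_t)$, $y'_t=(\beta_t,\tilde\beta_t)$ for $t\in[q]$. We call these the seeds. By exchangeability, $\theta^4\le\mathbb E[F(z,z')\kappa]$, where

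$$\kappa(i,\tilde i,j,\tilde j)=\frac1q\sum_{t=1}^qF(y_t,y'_t)\,N_{i\beta_t}N_{\tilde i\tilde\beta_t}\,N_{\alpha_tj}N_{\tilde\alpha_t\tilde j},\qquad|\kappa|\le1 .$$

Let $S$ be the set of nodes occurring in the seeds. Define the $n^2\times n^2$ matrix $\mathbf H$ by

$$H\big((i,\tilde i),(j,\tilde j)\big)=N_{ij}N_{\tilde i\tilde j}\,\kappa(i,\tilde i,j,\tilde j)$$

when $i\ne\tilde i$, the sets $\{i,\tilde i\}$ and $\{j,\tilde j\}$ are disjoint, and both avoid $S$. All other entries are zero.

Call the seeds *proper* if the $\alpha_t$ are distinct and the $\beta_t$ are distinct. By conditional uniformity, properness and the two disjointness conditions fail with total probability $O(q^2/n)$. Hence (F3) gives

$$\theta^4\le\frac1n\max_{\text{proper seeds}}\|\mathbf H\|_{\rm op}+O(q^2/n). \tag{3}$$

(ii) *The factor $\kappa$ is small on average.* With probability $1-4e^{-n}$ we have $\|\mathbf N\|_{\rm op}\le C_1\sqrt n$, for an absolute constant $C_1$. Fix proper seeds and condition on the rows of $\mathbf N$ indexed by $S$. This fixes $\kappa$. It suffices to treat the case where these rows form a matrix of norm at most $C_1\sqrt n$.

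As a function of $j$ alone, $\kappa$ is a combination of $q$ distinct such rows, with coefficients of size at most $1/q$. Its Euclidean norm is therefore at most $C_1\sqrt{n/q}$. The same holds as a function of $i$. With $h=\lceil C_1n/\sqrt q\rceil$, we obtain

$$\sum_j|\kappa(i,\tilde i,j,\tilde j)|\le h,\qquad\sum_i|\kappa(i,\tilde i,j,\tilde j)|\le h \tag{4}$$

for all values of the other indices. We take $q\ge C_1^2$, so that $h\le n$.

(iii) *Decoupling.* Color the nodes outside $S$ independently and uniformly with three colors. Let $\mathbf H'$ keep the entries of $\mathbf H$ where $i$ has color 1, $\tilde i$ has color 2, and $j,\tilde j$ have color 3. The average of $\mathbf H'$ over colorings is $\mathbf H$ times a diagonal matrix with entries $1/81$ or $1/27$. Thus any moment bound for $\|\mathbf H'\|_{\rm op}$ that holds for all colorings also holds for $\|\mathbf H\|_{\rm op}/81$.

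For a fixed coloring, $\mathbf H'$ is bilinear in two disjoint rectangular blocks of $\mathbf N$. A centered variable in $[-1,1]$ is a conditional expectation of a uniform random sign. By Jensen's inequality, we may therefore replace both blocks by independent sign matrices.

(iv) *Counting walks.* Expand $\mathbb E\operatorname{tr}(\mathbf H'\mathbf H'^\top)^h$. A term consists of two closed bipartite walks of length $2h$, one in $(i,j)$ and one in $(\tilde i,\tilde j)$. It vanishes unless each walk is *even*, meaning that it uses every edge an even number of times. By (2), there are at most $n(Cn)^h$ even second walks.

Fix the second walk. Also fix the *shape* of the first, meaning its pattern of repeated nodes, and suppose it has $a$ distinct row nodes and $a'$ distinct column nodes. Keep the factor $|\kappa|$ only at steps that reach a new node of the first walk. Sum over these nodes in reverse order of first appearance. By (4), the total is at most $nh^{a+a'-1}$.

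We now compare with a smaller matrix, following Bandeira and van Handel (2016). Since $a,a'\le h$, the same shape occurs at least $h^{a+a'}$ times in the complete bipartite graph with $2h$ nodes on each side. Applying (2) to a $2h\times2h$ sign matrix bounds the sum over even shapes by $(n/h)\cdot2h(2Ch)^h$. Altogether, for an absolute constant $C_2$,

$$\mathbb E\|\mathbf H\|_{\rm op}^{2h}\le2n^2(C_2nh)^h .$$

By Markov's inequality, $\|\mathbf H\|_{\rm op}^2\le eC_2nh$ except with probability $2n^2e^{-h}$. Take a union bound over the at most $n^{4q}$ seeds. Then (3) gives $\theta^4\le Cq^{-1/4}+O(q^2/n)$. Choosing $q$ to be a large multiple of $\delta^{-16}$ completes the proof. ∎

The second lemma handles the arbitrary means of the atoms and the observation noise.

**Lemma 2** *Let $\mathbf N$ be as in Lemma 1, let $\mathbf V$ be a fixed symmetric matrix with entries in $[-1,1]$, and let $r$ be as in (1). With probability $1-e^{-\Omega_\epsilon(n)}$, every pseudo-plan on $[n]^2$ satisfies $|\mathbb E\,N_{ij}V_{xy}|\le\epsilon$, where $z=(i,x)$ and $z'=(j,y)$.*

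**Proof:** Write $P$ for the pseudo-plan and its marginals. Call $(i,x)$ *heavy* if $P(i,x)>n^{-5/4}$, and *light* otherwise.

(i) *Both pairs heavy.* For permutations $\phi,\psi$, consider the matrix $(N_{\phi(x)\psi(y)}V_{xy})_{x,y}$. Its bilinear form at two fixed unit vectors is a linear combination of the independent entries of $\mathbf N$, with squared coefficients summing to at most 2. Apply Hoeffding's inequality and a union bound over two $1/4$-nets of size $9^n$ and all $(n!)^2$ pairs of permutations. With probability $1-e^{-n}$, all these matrices have norm at most $C\sqrt{n\log n}$.

The heavy pairs form a bipartite graph of maximum degree at most $n^{1/4}$. By König's edge-coloring theorem, they split into at most $n^{1/4}$ matchings. The matrix $(N_{ij}V_{xy})$ indexed by heavy pairs thus has at most $n^{1/4}$ block rows and block columns. Each block is a submatrix of a matrix just considered. By (F3), its contribution is at most $Cn^{-1/4}\sqrt{\log n}=o(1)$.

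(ii) *A light pair.* Let $\ell$ be the indicator of light pairs. By symmetry, the remaining contribution is a sum of two terms of the form $\theta=\mathbb E\,\ell(z)g(z')N_{ij}V_{xy}$, with $0\le g\le1$.

Glue two copies of $P$ along their second coordinates:

$$Q\big((i^t,\tilde i^t,x^t)_{t\le r}\big)=n^r\,P\big((i^t,x^t)_{t\le r}\big)\,P\big((\tilde i^t,x^t)_{t\le r}\big).$$

By conditional uniformity of $P$, summing out the last triple gives the same formula with $r-1$ in place of $r$. It also shows that each coordinate of that triple is conditionally uniform. Each conditional two-step law of $Q$ is a positive multiple of an entrywise product of semidefinite matrices. So $Q$ is a pseudo-plan on $[n]^3$.

Condition on $(x,y)$, which is uniform on $[n]^2$, and apply Cauchy–Schwarz:

$$\theta^2\le\mathbb E_Q\,\ell(i,x)\ell(\tilde i,x)\,g(j,y)g(\tilde j,y)\,N_{ij}N_{\tilde i\tilde j}.$$

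The part with $i=\tilde i$ is at most $n\sum_{\rm light}P(i,x)^2\le n^{-1/4}$. By Lemma 1, the part with $i\ne\tilde i$ is at most $\epsilon^2/9$. The total from (i) and (ii) is at most $2\epsilon/3+o(1)\le\epsilon$. ∎

**The good event.** Put $\mathbf N_m=\mathbf A_m-\mathbf W_m$ and

$$\nu_m(i)=\frac1n\sum_jN_m(i,j)^2,\qquad \nu_m=\|\mathbf N_m\|^2\le1 .$$

Consider the pairs

$$(\mathbf N_m,\mathbf W_{m'}),\qquad(\mathbf N_m,\mathbf N_{m'})\ \ (m\ne m'),\qquad(\mathbf Z_k,\mathbf A_m),\qquad(\mathbf Z_k,\mathbf Z_l)\ \ (k\ne l).$$

There are polynomially many. In each, the first matrix has independent centered entries conditionally on the second; for the last two types we also condition on all atoms. With high probability, the following all hold.

- **(G1)** Lemma 2 holds for every listed pair, and Lemma 1 holds for every $\mathbf N_m$ with $\delta=\epsilon$.
- **(G2)** $\nu_m(i)\ge v/2$ for all $m,i$.
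- **(G3)** $\frac1n\sum_jU_{ij}V_{i'j}=o(1)$, uniformly over listed pairs $(\mathbf U,\mathbf V)$ and all $i,i'$. The same holds for $\mathbf U=\mathbf V=\mathbf N_m$ when $i\ne i'$.

Both (G2) and (G3) follow from Hoeffding's inequality, after discarding $j\in\{i,i'\}$. The proofs of Theorems 1–4 are deterministic on this event, so they cover every choice of the adversary. In the analysis we undo the relabelings, so that the true correspondence is the identity.

**Proof of Theorem 1:** Put $\lambda_0=1$ and $\lambda_a=-1/J$ for $a\ge1$, so that $\sum_a|\lambda_a|=2$. Split $X=X_A+X_Z+X_E$ according to the three summands of each $\mathbf B_a$. In particular,

$$X_A=\sum_a\lambda_a\,\mathbf A(\mathbf u^a)(i_a,j_a).$$

(i) Both $X$ and $X_A+X_Z$ lie in $[-1,1]$, and $\mathbb E|X_E|\le6\epsilon$. Removing $X_E$ therefore changes the cost by at most $12\epsilon$. By (F1) and (G1),

$$2|\mathbb EX_AX_Z|\le8\epsilon,\qquad|\mathbb EX_Z^2-b|\le4\epsilon .$$

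Hence every pseudo-plan satisfies

$$\big|\mathbb EX^2-b-\mathbb EX_A^2\big|\le24\epsilon. \tag{5}$$

This proves the lower bound. Under independent draws from the true correspondence, $|X_A|\le\xi$, which proves the upper bound.

(ii) By (5), $\mathbb EX_A^2\le134\epsilon$. Fix an atom $m$. For $a\ge1$, we claim that

$$\mathbb E\,N_m(i_0,j_0)N_m(i_a,j_a)\le\nu_m-\tfrac v2d_a+\epsilon. \tag{6}$$

The event $i_0\ne i_a$ contributes at most $\epsilon$ by (G1). On $i_0=i_a$, bound the product by the mean of the two squares. Given $z$, both $j_0$ and $j_a$ are uniform. This part therefore contributes at most

$$\mathbb E\,\mathbf 1\{i_0=i_a\}\,\nu_m(i_0)\le\nu_m-\tfrac v2d_a,$$

by (G2). This proves (6).

Now expand $\mathbb E\,X_AN_m(i_0,j_0)$. The terms containing a mean $\mathbf W_{m'}$ or a different $\mathbf N_{m'}$ total at most $4\epsilon$ in absolute value. Using Cauchy–Schwarz, (6) and $\nu_m\le1$, we get

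$$\sqrt{134\epsilon\,\nu_m}\ \ge\ \nu_m\Big[u^0_m-\frac1J\sum_{a\ge1}u^a_m\big(1-\tfrac v2d_a\big)\Big]-5\epsilon .$$

Since $\nu_m\ge v/2$ and $\epsilon\le v$,

$$u^0_m-\frac1J\sum_{a\ge1}u^a_m\big(1-\tfrac v2d_a\big)\le\zeta:=27\sqrt{\epsilon/v}. \tag{7}$$

The vector $\mathbf u^0-\frac1J\sum_{a\ge1}\mathbf u^a$ sums to zero and has at most $s$ positive entries. Each is at most $\zeta$ by (7), so $\xi\le2s\zeta$.

Finally, sum (7) over the support of $\mathbf u^0$. Each $\mathbf u^a$ has mass at most one there, so $\frac v{2J}\sum_ad_a\le s\zeta$. ∎

**Proof of Theorem 2:** By Theorem 1, $\mathbf T$ has mass $d\le108s\sqrt{\epsilon/v^3}$ off the diagonal. Each diagonal point has mass at most $1/n$. So $\mathbf T$ is at total variation distance $d$ from the uniform law on the diagonal.

In the definition of $c(z)$, replace $\mathbf T$ by this law, remove the $\mathbf E'_a$, and apply (G3). This gives

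$$c(z)=\sum_a\frac{\lambda_a^2}n\sum_jZ'_a(i_a,j)^2+c^\circ(z),\qquad|c^\circ(z)-R(z)|\le d+12\epsilon+o(1),$$

where

$$R(z)=\frac1n\sum_jX_A\big(z,(j,\dots,j)\big)^2 .$$

The first sum has the same expectation under every law with uniform marginals. It therefore does not affect the minimizer.

For diagonal $z$ we have $R(z)\le\xi^2$. For any other $z$, set

$$\omega_m=u^0_m-\frac1J\sum_{a\ge1:\ i_a=i_0}u^a_m .$$

At least one index $a$ is missing from this sum, and $J\le2$. So the $\omega_m$ sum to at least $1/2$ over the support of $\mathbf u^0$, and some $m$ has $\omega_m\ge1/(2s)$. By (G3),

$$\frac1n\sum_jX_A\big(z,(j,\dots,j)\big)N_m(i_0,j)=\omega_m\nu_m(i_0)+o(1).$$

Cauchy–Schwarz and (G2) give $R(z)\ge v/(8s^2)-o(1)$.

For $c_0$ small enough, (1) and Theorem 1 imply $\xi^2+2d+24\epsilon\le v/(16s^2)$. Thus every diagonal value of $c^\circ$ is strictly smaller than every off-diagonal value. Any other feasible law is obtained from the uniform diagonal law by moving mass off the diagonal, and so has strictly larger cost. ∎

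**Proof of Corollary 1:** Take $M=s=1$, and let the atom be $\rho$ times the parent's adjacency matrix. Definition 1 holds with $v=\rho^2\tau(1-\tau)$, $\epsilon=c_0v^5$ and $c=\epsilon^2$. The two observations form an admissible pair with $\xi=0$. Theorem 1 gives $D\le b+24\epsilon$, so Theorem 2 applies. ∎

**Proof of Theorem 3:** Put $\sigma_k^2=\|\mathbf Z_k\|^2$. Every tuple in Line 2 is admissible and has $\sigma_k^2\le b\le\sigma_k^2+1/L$. Since the codes are linked, for each $k$ one such tuple has $\xi\le2\epsilon$. Theorem 1 gives

$$|\hat\sigma_k^2-\sigma_k^2|\le26\epsilon .$$

Hence the estimated noise floor in Line 3 is within $39\epsilon$ of $b$. Every accepted triple has $D\le b+104\epsilon$, so its links are correct by Theorem 2. Every balanced triple has $D\le b+25\epsilon$, so it is accepted. In particular, $\mathcal C$ lies within one component of the links.

Let $\bar{\mathbf w}^I$ be the mean code of an $L$-element set $I$. By (G3), uniformly in $I$,

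$$\Big\|\frac1L\sum_{l\in I}\mathbf Z_l\Big\|_{\rm row}^2\le\frac1L+o(1)\le4\epsilon^2 .$$

So every correctly aligned average satisfies

$$\|\bar{\mathbf Y}_I-\mathbf A(\bar{\mathbf w}^I)\|_{\rm row}\le3\epsilon. \tag{8}$$

The pairs in Line 4 are therefore admissible, with $\mathbf Z'_1=0$ and $b=\sigma_k^2$. As before, every accepted link is correct, and every pair with $\xi\le2\epsilon$ is accepted. Since the codes are linked, this connects every graph to $\mathcal C$. The running time is computed in Sec. B. ∎

**Proof of Theorem 4:** (i) *Atoms.* Put $\gamma=\sqrt v/2$, $\eta=4\epsilon$ and $\vartheta=7\eta/\gamma=56\epsilon/\sqrt v$. For every $\mathbf w\in\Delta^M$,

$$\gamma(1-w_m)\le\|\mathbf A(\mathbf w)-\mathbf A_m\|_{\rm row}\le1-w_m. \tag{9}$$

The upper bound holds entrywise. For the lower bound, (G3) gives $\langle\mathbf N_m,\mathbf A_m-\mathbf A_{m'}\rangle=\nu_m+o(1)$ for $m'\ne m$. Sum with weights $w_{m'}$, divide by $\|\mathbf N_m\|=\sqrt{\nu_m}$, and use (G2).

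For each $m$, fix an average $\mathbf P_m$ of $L$ pure samples. By (8) and (9), it is within $\eta$ of $\mathbf A_m$.

Suppose that $\bar{\mathbf Y}_I$ is farther than $\vartheta$ from every $\mathbf P_m$. Then its hull in Line 6 contains $\sum_m\bar w^I_m\mathbf P_m$, which is within $2\eta=8\epsilon$ of it. So $\bar{\mathbf Y}_I$ is not extreme. Every extreme average is therefore within $\vartheta+\eta\le60\epsilon/\sqrt v$ of an atom.

Conversely, any average farther than $\vartheta$ from $\mathbf P_m$ has $1-\bar w^I_m\ge\vartheta-2\eta$. This inequality and (8) are preserved under convex combinations. By (9), the hull of these averages is at distance at least

$$\gamma(\vartheta-2\eta)-2\eta\ge3\eta=12\epsilon$$

from $\mathbf P_m$. So $\mathbf P_m$ is extreme.

Distinct atoms are at distance at least $\gamma>240\epsilon/\sqrt v$. Line 7 therefore selects exactly one average for each atom.

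(ii) *Codes.* Put $\eta'=60\epsilon/\sqrt v$. By part (i) and (G3), for all $m$ and $\mathbf u\in\Delta^M$,

$$\big|\langle\hat{\mathbf A}_m,\mathbf Y_k-\hat{\mathbf A}(\mathbf u)\rangle-\langle\mathbf A_m,\mathbf A(\mathbf w^k-\mathbf u)\rangle\big|\le2\eta'+\epsilon+o(1)\le3\eta' .$$

Let $\mathbf x=\mathbf w^k-\hat{\mathbf w}^k$. Comparing the minimizer with $\mathbf u=\mathbf w^k$ gives $\max_m|\langle\mathbf A_m,\mathbf A(\mathbf x)\rangle|\le6\eta'$. Hence $\|\mathbf A(\mathbf x)\|^2\le6\eta'\|\mathbf x\|_1$.

The vector $\mathbf x$ sums to zero and has at most $s$ positive entries, so $\|\mathbf x\|_1\le2\sqrt s\|\mathbf x\|_2$. By (G2) and (G3),

$$\|\mathbf A(\mathbf x)\|^2\ge\frac v2\|\mathbf x\|_2^2-o(1)\|\mathbf x\|_1^2\ge\frac v{9s}\|\mathbf x\|_1^2 .$$

Thus $\|\mathbf x\|_1\le54s\eta'/v$. ∎

**Proof of Corollary 2:** Call a sample a *bridge* between $m$ and $m'$ if its code is within $\epsilon$ of $(\mathbf e_m+\mathbf e_{m'})/2$ in $\ell_1$. Since the weight law has full support, there is a constant $p>0$ with two properties. A sample is pure for any given atom with probability at least $p/M$. It bridges any given set of $t\le M/2$ atoms to the complement with probability at least $pt/M$.

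For large $C'$, a Chernoff bound shows that every atom has $L+1$ pure samples, except with probability $\beta/2$. The bridges fail to connect $[M]$ with probability at most

$$\sum_{t\ge1}M^te^{-pKt/M}\le\beta/2 .$$

Suppose that neither failure occurs. Any three pure samples of one atom are balanced. So is a bridge together with a pure sample of each of its two atoms. Hence all pure samples lie in one component.

Given $k$, round $L\mathbf w^k$ to integers summing to $L$, with total error at most $s$. For each atom, choose that many of its pure samples other than $k$. Their mean code is within $\epsilon+s/L\le2\epsilon$ of $\mathbf w^k$. The codes are therefore linked, and Theorems 3 and 4 apply. ∎

**Proof of Corollary 3:** Cover the support by finitely many open $\ell_1$ balls of radius $\epsilon/2$ centered in it. Each has positive probability. For large $K$, with probability $1-\beta$ each contains at least $L+1$ codes.

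The intersection graph of the balls is connected, and any three codes in the union of two intersecting balls are balanced. Every code is within $\epsilon$ of the mean of $L$ others in its ball. So the codes are linked, with $\mathcal C=[K]$. ∎

## B ALGORITHMIC DETAILS

**Running time.** Lines 2–4 of Algorithm 2 solve $K^{O(L)}$ semidefinite and linear programs of size $n^{O(Lr)}$. Lines 6–8 solve $K^{O(L)}$ convex programs of size polynomial in $n$ and $K^L$. The total is $(nK)^{O(\epsilon^{-34})}$, up to a polynomial in the bit length of the input.

**Precision.** Exact semidefinite solutions are unnecessary. Replace each semidefinite constraint by

$$P(z^1,\dots,z^t,\cdot,\cdot)\succeq-2^{-n}\mathbf I,$$

where the left side is the unnormalized joint law. The uniform law is then an interior point relative to the linear constraints. The ellipsoid method returns a feasible point within $2^{-n}$ of the optimum in polynomial time.

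Semidefiniteness enters the proofs only through (F2) and (F3). Selecting coordinates, or gluing as in Lemma 2, increases the slack by a factor $n^{O(1)}$. There are polynomially many conditioning values, so those of probability below $2^{-n/2}$ contribute $o(1)$ in total. For the others, the conditional slack is $2^{-n/2}n^{O(1)}$. The estimates in Lemmas 1 and 2 therefore change by $o(1)$, which their margins absorb. The acceptance tests and the convex programs in Lines 6 and 8 likewise tolerate errors $o(1)$.
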